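\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\tw}{\tilde{\boldsymbol{w}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\title{The Approximation Threshold of Entropy Weighted Power \textit{k}-Means\\ under the Small-Set Expansion Hypothesis}
\author{Claude}
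\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy weighted power $k$-means learns feature weights while replacing the minimum in the $k$-means objective by a power mean of order $s<0$. Its premise is that the smoother surfaces are easier to minimize. We examine this premise in the worst case, for a fixed number $k\ge2$ of clusters, with the entropy penalty written as a divergence from uniform weights so that the objective is nonnegative. We give a polynomial-time approximation scheme for the unsmoothed objective. It approximates the smoothed objective within any factor above $k^{1/|s|}$. Our main result is that, under the Small-Set Expansion Hypothesis, every factor below $k^{1/|s|}$ is NP-hard, for each fixed rational $s<0$. Under this hypothesis, smoothing therefore makes approximation harder, and at the default initial power $s=-1$ the threshold is exactly $k$. We prove two more lower bounds for $k=2$. Under Gap-ETH, the exponent $O(\epsilon^{-2})$ in the running time of our scheme has the optimal order. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves by a constant factor on the additive error $\lambda\log p$ that comes from keeping just one of the $p$ features, where $\lambda$ is the penalty parameter.
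\end{abstract}

\section{Introduction}
Given points $\bx_1,\dots,\bx_n\in\mathbb{R}^p$, the $k$-means problem asks for centroids $\bTheta=\{\btheta_1,\dots,\btheta_k\}$ that minimize
\begin{equation}\label{kmeans}
\sum_{i=1}^n\min_{1\le j\le k}\|\bx_i-\btheta_j\|^2 .
\end{equation}
Two difficulties arise in practice. Local search stops at poor solutions, and irrelevant features swamp the distances. For the first, \citet{xu2019} replace the minimum by a power mean of order $s$ and let $s$ decrease to $-\infty$. For the second, \citet{friedman2004} and \citet{jing2007} learn feature weights under an entropy penalty. \citet{chakraborty2020} combine these ideas in Entropy Weighted Power $k$-means (EWP). Their algorithm has the same cost per iteration as Lloyd's, and they prove that \textit{global} minimizers of the smoothed objectives are strongly consistent as $n\to\infty$ and $s\to-\infty$. Uniform concentration bounds for entropy-regularized $k$-means were later obtained by \citet{chakraborty2023}. These results leave open how close an efficient algorithm can come to the global minimum.

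Without feature weights, the answer for fixed $k$ is known. Minimizing \eqref{kmeans} exactly is NP-hard for $k=2$ \citep{aloise2009}, but for fixed $k$ and $\epsilon$ a randomized algorithm finds a $(1+\epsilon)$-approximation in linear time \citep{kumar2004}. Constant-factor hardness appears when $k$ is part of the input \citep{awasthi2015}. The power $k$-means objective is a constant multiple of the fuzzy $k$-means objective with fuzzifier $1+1/|s|$. For fixed $k$ and a fixed integer fuzzifier, \citet{blomer2015} give a polynomial-time approximation scheme (PTAS) for it. We know of no earlier approximation guarantee or inapproximability bound for the EWP objective.

In this article we find the approximation threshold of that objective under the Small-Set Expansion Hypothesis (SSEH). Power means alone admit a PTAS, and so do entropy weights alone. Their combination does not. All ratios refer to the nonnegative form \eqref{obj} of the objective, and $N$ denotes the input length. Our contributions are as follows:
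\begin{itemize}
\item For fixed $k\ge2$ and fixed rational $s<0$, every factor above $k^{1/|s|}$ is attainable in polynomial time (Theorem \ref{upper}). Under SSEH, every factor below $k^{1/|s|}$ is NP-hard (Theorem \ref{main}).
\item At $s=-\infty$, a $(1+\epsilon)$-approximation takes time $N^{O(k^6/\epsilon^2)}$ (Theorem \ref{upper}). Under Gap-ETH, time $N^{\Omega(1/\epsilon^2)}$ is necessary for $k=2$ (Theorem \ref{time}). The linear-time schemes for $k$-means then have no entropy weighted counterpart.
\item For $k=2$ and every fixed rational $s<0$, as well as $s=-\infty$, additive error $(1-\epsilon)\lambda\log p$ is NP-hard. Additive error $\lambda\log p$ is attained by a solution that uses a single feature (Theorem \ref{additive}).
\end{itemize}

After some background, Section \ref{sec2} formulates the problem and describes the approximation scheme. Section \ref{theory} analyzes the scheme and proves the matching hardness result. Section \ref{further} contains the other two lower bounds, and Section \ref{discussion} discusses their scope.

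\paragraph{Power means}
For $s<0$ and $\by\in[0,\infty)^k$, let $M_s(\by)=(\frac1k\sum_j y_j^s)^{1/s}$, with value $0$ if some $y_j=0$. Let $M_{-\infty}(\by)=\min_jy_j$. These functions are continuous, nondecreasing, homogeneous of degree one and concave, hence superadditive. They are bounded above by the geometric mean. Directly from the definition,
\begin{equation}\label{sandwich}
\min_j y_j\le M_s(\by)\le\kappa\min_j y_j,\qquad \kappa:=k^{1/|s|},
\end{equation}
where $\kappa=1$ if $s=-\infty$. This comparison is also used by \citet{blomer2015}.

\paragraph{Complexity hypotheses}
Consider a regular weighted graph on a vertex set $V$, given by its symmetric, rational random-walk matrix $A$. Let $\mu$ be the uniform distribution on $V$, and put $e(S,S')=|V|^{-1}\sum_{u\in S,v\in S'}A_{uv}$. We use two standard hypotheses, each for a different result.
\begin{description}
\item[SSEH] \citep{rs2010}. For every $\zeta>0$ there is $\delta>0$ such that it is NP-hard, given a graph with $\delta|V|$ an integer, to distinguish the following cases. In the \textit{yes} case, some $S$ with $\mu(S)=\delta$ has $e(S,S)\ge(1-\zeta)\delta$. In the \textit{no} case, every $S$ with $\mu(S)=\delta$ has $e(S,S)\le\zeta\delta$.
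\item[Gap-ETH] \citep{dinur2016,mr2017}. There are $c_0>0$, $\beta\in(0,1)$ and an integer $\Delta$ with the following property. Consider CNF formulas with $m$ clauses, each on three distinct variables, in which every variable occurs at most $\Delta$ times. No algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\beta m$ clauses.
\end{description}
This form of Gap-ETH follows from the usual one, with linearly many clauses, by standard linear-size reductions \citep{py1991}.

\section{Approximating the EWP Objective}\label{sec2}
\paragraph{A Motivating Example}
Take $k=2$ and hold the centroids at $\mathbf 0$ and $\one=(1,\dots,1)$. For a probability vector $\bw$ on the features, write $\|\by\|_{\bw}^2=\sum_lw_ly_l^2$. Let the data be $\bx_i=-\sqrt Q\,\be_i$ for $i=1,\dots,p$, where $\be_i$ is the $i$-th coordinate vector and $1\ll Q\ll p$. The nearest centroid is always $\mathbf 0$, so the weighted $k$-means cost equals $Q$ for every $\bw$.

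Now replace the minimum by the harmonic mean $M_{-1}$. Under uniform weights, each point has squared distance $Q/p$ from $\mathbf 0$ and at least $1$ from $\one$. The total cost is at least $2Q/(1+Q/p)\approx2Q$. Under $\bw=\be_1$, only $\bx_1$ contributes, and the cost is at most $(\sqrt Q+1)^2\approx Q$. Smoothing has turned a constant function of $\bw$ into one that varies by a factor of almost $2$.

\subsection{Problem Formulation}
The input consists of points $\bx_1,\dots,\bx_n\in\mathbb{Q}^p$, listed one by one, and a rational $\lambda>0$. Its bit length is $N$. The number $k\ge2$ is fixed, and so is $s$, which is a negative rational or $-\infty$. For centroids $\bTheta$ and a probability vector $\bw$, define
\[
C_s(\bTheta,\bw)=\sum_{i=1}^nM_s\big(\|\bx_i-\btheta_1\|_{\bw}^2,\dots,\|\bx_i-\btheta_k\|_{\bw}^2\big).
\]
The objective of \citet{chakraborty2020} is $f_s=C_s+\lambda\sum_lw_l\log w_l$. It can be negative, so for approximation ratios we use
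\begin{equation}\label{obj}
F_s(\bTheta,\bw)=f_s(\bTheta,\bw)+\lambda\log p=C_s(\bTheta,\bw)+\lambda\,\KL(\bw),\qquad \KL(\bw)=\sum_{l=1}^pw_l\log(pw_l).
\end{equation}
The shift $\lambda\log p$ is the smallest that makes the objective nonnegative on every dataset, and it changes neither minimizers nor additive errors. At uniform weights, $F_s$ is the power $k$-means objective divided by $p$.

The minimum $F_s^*$ is attained, since the centroids can be restricted to the convex hull of the data. We prove our lower bounds for the task of estimating $F_s^*$. They apply also to finding a solution, because a solution can be evaluated to the required precision in polynomial time.

\paragraph{Intuition and the role of the weights}
A point that is much closer to one centroid than to the others pays about $\kappa$ times its squared distance. A point that is far from all centroids pays about its squared distance. The smoothed cost thus rewards weights that concentrate the residuals on few points, while the penalty requires the weights to be spread over many features. Meeting both demands is an expansion problem in a bipartite graph between features and points.

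This difficulty disappears when $\bw$ is fixed, by the sampling argument of \citet{inaba1994}. At an optimal $\bTheta$, concavity and homogeneity give $\phi_{ij}\ge0$ such that $M_s(\by)\le\sum_j\phi_{ij}y_j$ for all $\by$, with equality at the squared distances of $\bx_i$. (If one of these distances is zero, use \eqref{sandwich}.) Replace each $\btheta_j$ with $\sum_i\phi_{ij}>0$ by the mean of $\lceil1/\epsilon\rceil$ points drawn independently in proportion to $\phi_{ij}$. The expected value of this majorizer is at most $1+\epsilon$ times the optimum. Trying all $n^{k\lceil1/\epsilon\rceil}$ outcomes is therefore a PTAS for every $s$.

\subsection{Optimization}
Suppose the points have been assigned to clusters. The best centroids are then the cluster means, whatever the weights. If $D_l$ is the within-cluster sum of squares of feature $l$, the Gibbs variational formula gives
\begin{equation}\label{gibbs}
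\min_{\bw}\Big\{\sum_lw_lD_l+\lambda\,\KL(\bw)\Big\}=-\lambda\log\Big(\frac1p\sum_le^{-D_l/\lambda}\Big),
\end{equation}
with minimizer $w_l\propto e^{-D_l/\lambda}$. These are the EWP updates at $s=-\infty$. It remains to find a short list of assignments that contains a good one for the unknown optimal weights. Algorithm \ref{alg} lists the assignments that can be described by halfspaces in a few features.

\begin{algorithm}[ht]
\KwData{$\bx_1,\dots,\bx_n\in\mathbb{Q}^p$, $\lambda>0$, $\epsilon\in(0,1]$}
\KwResult{$\hat\bTheta,\hat\bw$}
$m\leftarrow\lceil3k^4(13/\epsilon)^2\rceil$\;
\ForEach{set $I$ of $\min\{m,p\}$ features}{
list the sets $\{i:\ell(\bx_i)\le0\}$, where $\ell$ is an affine function of the features in $I$\;
\ForEach{choice of listed sets $H_{jj'}$, $1\le j<j'\le k$}{
assign $\bx_i$ to the least $j$ such that $i\in H_{jj'}$ for all $j'>j$\;
compute the cluster means and the weights that attain \eqref{gibbs}\;
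}}
return the pair with the least value of \eqref{gibbs}\;
\caption{Approximation scheme for entropy weighted $k$-means}
\label{alg}
\end{algorithm}

By the Sauer--Shelah lemma, each list has at most $(n+1)^{m+1}$ sets. It can be built by adding one point at a time and testing feasibility by linear programming. The total time is $N^{O(k^2m)}=N^{O(k^6/\epsilon^2)}$. An empty cluster receives an arbitrary centroid. The value \eqref{gibbs} is either zero, in which case uniform weights attain it, or at least $2^{-\mathrm{poly}(N)}$. Polynomially many bits of precision therefore suffice, and we ignore rounding below.

\section{Theoretical Properties}\label{theory}
We first analyze Algorithm \ref{alg}. The proof samples features as in approximate matrix multiplication \citep{drineas2006}; see \citet{boutsidis2009} for feature sampling in $k$-means. The sampling distribution depends on the unknown optimum, which is why the algorithm tries every set of features.

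\begin{thm}\label{upper}
Algorithm \ref{alg} runs in time $N^{O(k^6/\epsilon^2)}$. For every $s\in[-\infty,0)$, its output satisfies
\[F_s(\hat\bTheta,\hat\bw)\le(1+\epsilon)\,k^{1/|s|}F_s^*.\]
In particular, for fixed $k$ it is a PTAS at $s=-\infty$.
\end{thm}
\begin{proof}
By \eqref{sandwich} we have $F_{-\infty}\le F_s\le\kappa F_{-\infty}$, so it suffices to treat $s=-\infty$. Let $(\bTheta,\bw)$ be optimal. Let $\btheta_{j(i)}$ be a nearest centroid to $\bx_i$ in $\|\cdot\|_{\bw}$, and put $\bz_i=\bx_i-\btheta_{j(i)}$, $y_i=\|\bz_i\|_{\bw}^2$ and $Y=\sum_iy_i$. We show that some listed assignment costs at most $(1+\epsilon)Y$ under $(\bTheta,\bw)$. This is enough, because the algorithm optimizes the centroids and weights for each assignment.

Let $\mathcal D$ be the set of differences $\bd=\btheta_j-\btheta_{j'}$ with $\|\bd\|_{\bw}>0$. If $\mathcal D$ is empty, every assignment costs $Y$. Otherwise draw $l_1,\dots,l_m$ independently from the distribution $\pi$ below, and define $\tw$ by
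\[
\pi_l=\frac1{|\mathcal D|}\sum_{\bd\in\mathcal D}\frac{w_ld_l^2}{\|\bd\|_{\bw}^2},\qquad
\tw=\frac1m\sum_{t=1}^m\frac{w_{l_t}}{\pi_{l_t}}\,\be_{l_t}.
\]
For $\bd\in\mathcal D$ and any $\bz$, the weighted inner product $\langle\bz,\bd\rangle_{\tw}$ has mean $\langle\bz,\bd\rangle_{\bw}$. Its variance is at most
\[
\frac1m\sum_{l:\pi_l>0}\frac{w_l^2z_l^2d_l^2}{\pi_l}\le\frac{k^2}{m}\|\bz\|_{\bw}^2\|\bd\|_{\bw}^2.
\]
Set $\alpha=\epsilon/13$ and $r_i^2=\sum_{\bd\in\mathcal D}(\langle\bz_i,\bd\rangle_{\tw}-\langle\bz_i,\bd\rangle_{\bw})^2/\|\bd\|_{\bw}^2$, with $r_i\ge0$. Since $k^4/m\le\alpha^2/3$, Markov's inequality shows that each of the bounds
\[
\sum_ir_i^2\le\alpha^2Y,\qquad\sum_{\bd\in\mathcal D}\Big(\frac{\|\bd\|_{\tw}^2}{\|\bd\|_{\bw}^2}-1\Big)^2\le\alpha^2
\]
fails with probability at most $1/3$. Fix an outcome for which both hold.

The sets $H_{jj'}=\{i:\|\bx_i-\btheta_j\|_{\tw}^2\le\|\bx_i-\btheta_{j'}\|_{\tw}^2\}$ are defined by affine functions of the sampled features, so the algorithm tries them. It then assigns $\bx_i$ to its first nearest centroid $\btheta_{j'(i)}$ in $\|\cdot\|_{\tw}$. Put $y_i'=\|\bx_i-\btheta_{j'(i)}\|_{\bw}^2$ and $\bd=\btheta_{j(i)}-\btheta_{j'(i)}$. We have $y_i'-y_i=\|\bd\|_{\bw}^2+2\langle\bz_i,\bd\rangle_{\bw}$, and the same expression with $\tw$ in place of $\bw$ is nonpositive. If $\bd\in\mathcal D$, subtracting the two gives
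\[
y_i'-y_i\le\alpha\|\bd\|_{\bw}^2+2r_i\|\bd\|_{\bw}\le2\alpha\|\bd\|_{\bw}^2+\frac{r_i^2}{\alpha}\le4\alpha(y_i+y_i')+\frac{r_i^2}{\alpha}.
\]
If $\bd\notin\mathcal D$, then $y_i'=y_i$. Summing over $i$ yields $\sum_iy_i'\le\frac{1+5\alpha}{1-4\alpha}Y\le(1+\epsilon)Y$.
\end{proof}

All our lower bounds hold the centroids in place by means of repeated points. This works for every $\bw$ at once, because $\|\one\|_{\bw}=1$. Given $n$ data points and distinct integers $\tau_1,\dots,\tau_k$, we call $\tau_1\one,\dots,\tau_k\one$ the \textit{anchors} and define
\[
G(\bw)=F_s(\{\tau_1\one,\dots,\tau_k\one\},\bw),\qquad G^*=\min_{\bw}G(\bw).
\]

\begin{lem}\label{anchor}
Add $W>4G^*$ copies of each anchor to the data. The optimum $F_s^*$ of the enlarged dataset satisfies $G^*/(1+\kappa n/W)\le F_s^*\le G^*$.
\end{lem}
\begin{proof}
The added points cost nothing when the centroids are the anchors, which gives the upper bound. Now let $(\bTheta,\bw)$ be optimal for the enlarged dataset, and put $\xi=\max_j\min_{j'}\|\tau_j\one-\btheta_{j'}\|_{\bw}$. The added points cost at least $W\xi^2$, so $\xi<1/2$. Distinct anchors are at distance at least $1$. After relabeling, we therefore have $\|\tau_j\one-\btheta_j\|_{\bw}\le\xi$ for all $j$.

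The function $\varphi(\bd)=M_s(d_1^2,\dots,d_k^2)^{1/2}$ on $[0,\infty)^k$ is nondecreasing and homogeneous of degree one. By \eqref{sandwich},
\[
\varphi(\bd+\xi\one)\le\Big(1+\frac{\xi}{\min_jd_j}\Big)\varphi(\bd)\le\varphi(\bd)+\sqrt\kappa\,\xi .
\]
The outer inequality extends to $\min_jd_j=0$ by continuity. Let $C$ be the cost of the original $n$ points under $(\bTheta,\bw)$. By the Minkowski and Cauchy--Schwarz inequalities, their cost with the anchors as centroids is at most
\[
(\sqrt C+\sqrt{\kappa n}\,\xi)^2\le(1+\kappa n/W)(C+W\xi^2).
\]
Adding $\lambda\,\KL(\bw)$ gives $G^*\le(1+\kappa n/W)F_s^*$.
\end{proof}

The next theorem is the core of the hardness proof. Its use of randomly permuted tuples, padded with fresh vertices, follows \citet{rs2010} and \citet{rst2012}. The closest statements we know are the quasi-random PCP of \citet{khot2006} and Lemma 4 of \citet{manurangsi2017}, which bound the fraction of hyperedges that lie entirely inside a set. We need two additional properties. Partial containment must be controlled, and the gap must be an arbitrarily large factor in the \textit{logarithm} of that fraction, since this is what the entropy penalty measures. A martingale argument gives both.

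\begin{thm}\label{sampler}
Assume SSEH. For every $\gamma\in(0,1/3)$ and $K\ge1$ there is an integer $a\ge1$ for which the following problem is NP-hard. Given a rational $p\times n$ matrix $P$ whose rows are probability vectors, distinguish between these cases:
\begin{itemize}
\item[(Y)] There are $\bw$ with $\KL(\bw)\le a$ and $J\subseteq[n]$ with $|J|\le\gamma n$ such that $(\bw P)(J)\ge1-\gamma$.
\item[(N)] Every $\bw$ with $\KL(\bw)\le Ka$ and every $J\subseteq[n]$ satisfy $(\bw P)(J)\le|J|/n+\gamma$.
\end{itemize}
Here $\bw P$ is the mixture of the rows of $P$ with weights $\bw$.
\end{thm}
\begin{proof}
\textit{Parameters.} For an integer $m$, put $a=\lceil\log(8m/\gamma)\rceil$. Choose $m$ so large that
\begin{equation}\label{choice}
\frac{\gamma^2m}{4}-1\ge\frac{2(Ka+1)}{\gamma},\qquad\text{and set}\qquad\zeta=\frac{\gamma^2e^{-\gamma^2m/4}}{100m^5}.
\end{equation}
Let $\delta$ be given by SSEH for this $\zeta$. We may assume $\delta|V|\ge2$. In the no case, for every $C\ge1$,
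\begin{equation}\label{expand}
\mu(U)\le C\delta\quad\Longrightarrow\quad e(U,U)\le2C^2\zeta\delta .
\end{equation}
To see this, enlarge $U$ if necessary so that $\mu(U)\ge\delta$, and take a random subset of $U$ of measure $\delta$. It contains any given pair of vertices of $U$ with probability at least $1/(2C^2)$, so averaging proves \eqref{expand}. Taking $U=V$ shows that no instances exist only if $\delta\le2\zeta$, which we may therefore assume.

Put $r=\lfloor\gamma/((m+1)\delta)\rfloor$ and $R=(m+1)r$. Then $r\ge1$, and
\[
R\delta\le\gamma,\qquad r\delta\ge\frac{\gamma}{4m}.
\]

\textit{Construction.} Index the rows of $P$ by $V^r$ and the columns by $V^R$. Row $\bu=(u_1,\dots,u_r)$ is the law of the following tuple. Independently draw $v_j$ from row $u_j$ of $A$ for $j\le r$, and from $\mu$ for $r<j\le R$. Then put $v_1,\dots,v_R$ in uniformly random order. As $R$ is a constant, $P$ can be computed in polynomial time.

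\textit{The yes case.} Let $S$ be the non-expanding set. Let $\bw$ be uniform on the rows that have an entry in $S$, and let $J$ be the set of columns that have an entry in $S$. Then $|J|/n\le R\delta\le\gamma$. The chosen rows form a fraction $1-(1-\delta)^r\ge r\delta/2\ge\gamma/(8m)$ of all rows, so $\KL(\bw)\le a$. Under $\bw$, the first entry that lies in $S$ is uniform on $S$. Its sampled neighbor lies in $S$ with probability at least $1-\zeta\ge1-\gamma$. Thus (Y) holds.

\textit{The no case.} Fix $J$, and let $g(\bu)$ be the mass that row $\bu$ gives to $J$. Then $g(\bu)=\E[f(v_1,\dots,v_R)\mid\bu]$, where $f$ is the indicator of $J$ averaged over all orderings of its arguments. Let $\bu$ be uniform on $V^r$. The $v_j$ are then independent and uniform, so $\E g=|J|/n$. Write
\[
g-\E g=\sum_{j=1}^rX_j,\qquad X_j=\E[g\mid u_1,\dots,u_j]-\E[g\mid u_1,\dots,u_{j-1}].
\]

We first bound the conditional variances. Fix $u_1,\dots,u_{j-1}$ and average $f$ over $v_1,\dots,v_{j-1}$. The result $f_j$ is a symmetric $[0,1]$-valued function of $v_j,\dots,v_R$, which are more than $mr$ independent uniform variables. Put $h(v)=\E[f_j\mid v_j=v]-\E f_j$, so that $X_j=(Ah)(u_j)$. By symmetry, for each $t\ge j$ the variable $h(v_t)$ is the projection of $f_j-\E f_j$ onto the centered functions of $v_t$. These spaces are mutually orthogonal, so $mr\,\E h^2\le\operatorname{Var}f_j\le1/4$. Since $A$ is a contraction on $L^2(\mu)$,
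\begin{equation}\label{variance}
\E[X_j^2\mid u_1,\dots,u_{j-1}]=\E(Ah)^2\le\E h^2\le\frac1{4mr}\le\frac\delta\gamma .
\end{equation}

Next we use expansion to show that large increments are rare. Let $H=\{h>1/(2m)\}$ and $B=\{Ah>1/m\}$. By \eqref{variance} and Chebyshev's inequality, $\mu(B\cup H)\le5m^2\delta/\gamma$. Since $h\le1$, a step from any vertex of $B$ lands in $H$ with probability at least $1/(2m)$. Hence \eqref{expand} gives
\[
\mu(B)\le2m\,e(B,H)\le2m\,e(B\cup H,B\cup H)\le\frac{100m^5\zeta\delta}{\gamma^2}=\delta e^{-\gamma^2m/4}.
\]
This holds for every $j$ and every value of $u_1,\dots,u_{j-1}$. As $r\delta\le1$, the probability that some $X_j$ exceeds $1/m$ is at most $e^{-\gamma^2m/4}$.

For the truncated increments $X_j'=\min\{X_j,1/m\}$ we use the usual exponential moment bound \citep{freedman1975}. They have nonpositive conditional means and satisfy $(X_j')^2\le X_j^2$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
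\[
\E[e^{\gamma mX_j'}\mid u_1,\dots,u_{j-1}]\le1+\frac{\gamma^2m}{4r}.
\]
Thus $\Pr(\sum_jX_j'>\gamma/2)\le e^{-\gamma^2m/2}e^{\gamma^2m/4}=e^{-\gamma^2m/4}$. Combining the two bounds, the set of rows $\mathcal E=\{\bu:g(\bu)>|J|/n+\gamma/2\}$ has uniform probability at most $2e^{-\gamma^2m/4}$.

If $\mathcal E$ is nonempty, the data processing inequality gives $\bw(\mathcal E)\log(1/\Pr(\mathcal E))\le\KL(\bw)+\log2$. By \eqref{choice}, every $\bw$ with $\KL(\bw)\le Ka$ therefore has $\bw(\mathcal E)\le\gamma/2$. For such $\bw$,
\[
(\bw P)(J)=\sum_{\bu}w_{\bu}g(\bu)\le|J|/n+\gamma/2+\bw(\mathcal E)\le|J|/n+\gamma,
\]
which is (N).
\end{proof}

We can now prove the main result: the factor in Theorem \ref{upper}, which comes from the elementary comparison \eqref{sandwich}, is optimal.

\begin{thm}\label{main}
Assume SSEH. Fix $k\ge2$, a rational $s<0$ and $0<\epsilon<(k^{1/|s|}-1)/2$. Given a dataset and rationals $\lambda,Q>0$, it is NP-hard to distinguish
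\[
F_s^*\le(1+\epsilon)Q\qquad\text{from}\qquad F_s^*\ge(k^{1/|s|}-\epsilon)Q .
\]
Consequently, approximating $F_s^*$ within any fixed factor below $k^{1/|s|}$ is NP-hard.
\end{thm}
\begin{proof}
Let $\gamma\le1/256$ be the square of a small positive rational. Below, $o(1)$ denotes a quantity that depends only on $k,s,\gamma$ and tends to zero with $\gamma$. Apply Theorem \ref{sampler} with $K=\kappa/\gamma$. Given $P$, set
\[
Q=\sqrt\gamma\,n,\qquad\lambda=\gamma Q/a,\qquad\tau_j=j-1 .
\]
Create one feature for each row of $P$ and one point for each column. Choose rational coordinates $x_{il}\le0$ with $QP_{li}\le x_{il}^2\le(1+\gamma)QP_{li}$. For a weight vector $\bw$, write $\pi=\bw P$ and $q_i=\|\bx_i\|_{\bw}^2$. Then
\[
Q\pi_i\le q_i\le(1+\gamma)Q\pi_i .
\]

Suppose (Y) holds, with witnesses $\bw$ and $J$. The penalty is at most $\gamma Q$. By \eqref{sandwich}, the points outside $J$ cost at most $\kappa\sum_{i\notin J}q_i\le2\kappa\gamma Q$. A point in $J$ is within distance $\sqrt{q_i}+k$ of every anchor. By Minkowski's inequality, the points in $J$ cost at most
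\[
\sum_{i\in J}(\sqrt{q_i}+k)^2\le\big(\sqrt{(1+\gamma)Q}+k\sqrt{\gamma n}\big)^2=\big(\sqrt{1+\gamma}+k\gamma^{1/4}\big)^2Q .
\]
Hence $G^*\le(1+o(1))Q$.

Suppose (N) holds, and let $\bw$ be arbitrary. If $\KL(\bw)>Ka$, the penalty alone exceeds $\kappa Q$. Otherwise let $J=\{i:\pi_i>2/n\}$. Then $\pi(J)\le|J|/n+\gamma\le\pi(J)/2+\gamma$, so $\pi(J)\le2\gamma$. A point outside $J$ has $q_i\le4\sqrt\gamma\le1/4$. Its squared distance $y_{ij}$ to anchor $j\ge2$ is at least $1$, because its coordinates are nonpositive. Its cost is therefore
\[
\kappa q_i\Big(1+\sum_{j\ge2}(q_i/y_{ij})^{|s|}\Big)^{-1/|s|}\ge\kappa q_i\big(1+k(4\sqrt\gamma)^{|s|}\big)^{-1/|s|}.
\]
Since $\sum_{i\notin J}q_i\ge(1-2\gamma)Q$, we obtain $G^*\ge(\kappa-o(1))Q$.

In both cases, uniform weights and \eqref{sandwich} show that $G^*\le2\kappa n$. Lemma \ref{anchor} thus applies with $W=\lceil\kappa/\gamma\rceil n$. It produces a dataset of polynomial size with $G^*/(1+\gamma)\le F_s^*\le G^*$. Taking $\gamma$ small enough completes the proof.
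\end{proof}

The unsmoothed problem is trivial on these datasets. With the anchors as centroids, $C_{-\infty}$ lies between $Q$ and $(1+\gamma)Q$ for every $\bw$. By Lemma \ref{anchor}, the anchors together with uniform weights are within a factor $(1+\gamma)^2$ of $F_{-\infty}^*$. The hardness is thus created by the smoothing.

\section{Two Further Lower Bounds}\label{further}
In this section $k=2$ and the anchors are $\pm\one$. Neither result uses SSEH.

\subsection{Running Time without Smoothing}
We show that the exponent in Theorem \ref{upper} has the right dependence on $\epsilon$. The features encode local assignments along expander walks, as in the clique reductions of \citet{fglss1996} and \citet{afwz1995}. Through \eqref{gibbs}, the entropy penalty approximately counts the features that agree with a global assignment.

\begin{thm}\label{time}
Assume Gap-ETH and let $k=2$. There are $c,\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, no algorithm approximates $F_{-\infty}^*$ within a factor $1+\epsilon$ in time $O(N^{c/\epsilon^2})$.
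\end{thm}
\begin{proof}
\textit{Construction.} Let $L\ge2$ be an integer, to be chosen from $\epsilon$. Take a large formula as in Gap-ETH. After adding fewer than $L^2$ clauses on fresh variables and halving $\beta$, we may assume that it has $m=L^2T$ clauses and $n_0\le3m$ variables. Split the clauses into $T$ blocks of size $L^2$.

The Margulis--Gabber--Galil graph on $L^2$ vertices is $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ \citep[Section 8]{hlw2006}. Let $\Gamma$ be the walk matrix of its sixth power. This multigraph has degree $d=8^6$, and the nontrivial eigenvalues of $\Gamma$ have absolute value at most $1/2$. Identify each block with its vertex set. A walk with $T$ vertices then selects one clause from each block.

A feature consists of such a walk and, for each selected clause, one of the seven assignments to its variables that satisfy it. Thus $p=L^2d^{T-1}7^T$. Encode truth values by $\pm1$, and let $z_{vl}$ be the sum of the values that feature $l$ gives to variable $v$. Then $|z_{vl}|\le\Delta$ and $\sum_v|z_{vl}|\le3T$, so $\sum_vz_{vl}^2\le3\Delta T$.

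For each variable $v$, create a point with coordinates $Lz_{vl}$. Add $3\Delta T$ padding points with coordinates in $\{1,1+L\}$, such that exactly $3\Delta T-\sum_vz_{vl}^2$ of them have the value $1+L$ in feature $l$. Fix an integer $\Lambda$ with $\omega:=e^{-\Lambda}\le\beta/96$, and set $\lambda=4L/\Lambda$.

The padding points are always nearest to $\one$. An assignment of the other points to the anchors is a truth assignment $\sigma\in\{\pm1\}^{n_0}$. Let $h_l(\sigma)$ count the disagreements between $\sigma$ and the $3T$ values specified by feature $l$. Then $\sum_v\sigma_vz_{vl}=3T-2h_l(\sigma)$. The sum of squared deviations from the anchors in feature $l$ is therefore $B+4Lh_l(\sigma)$, where $B=3\Delta L^2T+n_0-6LT\ge0$. By \eqref{gibbs},
\[
G^*=G_0-\lambda\log\max_\sigma Z(\sigma),\qquad G_0=B+\lambda T\log7,\qquad Z(\sigma)=\frac{7^T}{p}\sum_l\omega^{h_l(\sigma)}.
\]

\textit{The gap.} Summing over the local assignments expresses $Z(\sigma)$ as an average, over walks, of a product with one factor for each selected clause. The factor lies in $[1,1+6\omega]$ if $\sigma$ satisfies the clause, and it is at most $7\omega\le1/2$ otherwise. A satisfiable formula thus has $G^*\le G_0$.

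Now suppose that every $\sigma$ violates at least $\beta m$ clauses, and fix $\sigma$. Let $U_t$ be the set of violated clauses in block $t$ and let $\beta_t=|U_t|/L^2$, so that $\sum_t\beta_t\ge\beta T$. Let $\Pi_t$ be the diagonal matrix with entries $1/2$ on $U_t$ and $1$ elsewhere. With norms and inner products taken under the uniform distribution,
\[
Z(\sigma)\le e^{6\omega T}\langle\one,\Pi_1\Gamma\Pi_2\Gamma\cdots\Pi_T\Gamma\one\rangle\le e^{6\omega T}\prod_{t}\|\Pi_t\Gamma\| .
\]
Decompose a unit vector as $\phi=\phi_0\one+\phi_\perp$ with $\phi_\perp\perp\one$, and let $b=\|\one_{U_t}\Gamma\phi\|$. The triangle inequality gives $\sqrt{\beta_t}|\phi_0|\le b+\|\phi_\perp\|/2$. Hence $\beta_t\le\beta_t\phi_0^2+\|\phi_\perp\|^2\le2(b^2+\|\phi_\perp\|^2)$, and
\[
\|\Pi_t\Gamma\phi\|^2=\|\Gamma\phi\|^2-\tfrac34b^2\le1-\tfrac34(\|\phi_\perp\|^2+b^2)\le1-\tfrac38\beta_t .
\]
It follows that $Z(\sigma)\le\exp(6\omega T-3\beta T/16)\le e^{-\beta T/8}$. Since $0<G_0\le(3\Delta+7)L^2T$, we get
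\[
G^*\ge G_0+\frac{\lambda\beta T}{8}\ge\Big(1+\frac{c_1}{L}\Big)G_0,\qquad c_1=\frac{\beta}{2\Lambda(3\Delta+7)} .
\]

\textit{Running time.} Take $L=\lfloor c_1/(3\epsilon)\rfloor$, so that $c_1/L\ge3\epsilon$ and $1/\epsilon\le6L/c_1$. Both $G^*$ and the number of points are $O(L^2T)$. Lemma \ref{anchor}, with a suitable $W=O(L^2T/\epsilon)$, gives $G^*/(1+\epsilon)\le F_{-\infty}^*\le G^*$. As $(1+\epsilon)^2<1+3\epsilon$, a $(1+\epsilon)$-approximation distinguishes the two kinds of formula.

For fixed $\epsilon$ and large $T$, the input length is $N\le2^{c_2T}$ with an absolute constant $c_2$. Therefore $N^{c/\epsilon^2}\le2^{36cc_2m/c_1^2}$, and the reduction itself takes time $2^{O(m/L^2)}$. Both bounds are $O(2^{c_0m})$ when $c$ and $\epsilon_0$ are small enough, which contradicts Gap-ETH.
\end{proof}

\subsection{Additive Error}
Our last result concerns additive error, so it applies to the original objective $f_s$ without any shift. We use the fact that, for every $\epsilon>0$, it is NP-hard to approximate the independence number of a $p$-vertex graph within a factor $p^{1-\epsilon}$ \citep{hastad1999,zuckerman2007}.

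\begin{thm}\label{additive}
Let $k=2$, and let $s$ be a fixed negative rational or $-\infty$. On every dataset, some solution whose weights are supported on one feature has $f_s\le\min f_s+\lambda\log p$. For $s=-\infty$, such a solution can be found in polynomial time. For every fixed $\epsilon\in(0,1)$, it is NP-hard to find any solution with $f_s\le\min f_s+(1-\epsilon)\lambda\log p$.
\end{thm}
\begin{proof}
The function $C_s(\bTheta,\cdot)$ is concave, so it attains its minimum at some $\be_l$. The penalty varies by at most $\lambda\log p$, which proves the first claim. For $s=-\infty$, it suffices to solve $2$-means on each feature separately, by sorting and trying every split.

For the lower bound, take a graph on $[p]$ with independence number $\alpha$. Set $L=2p^3+1$ and $\lambda=1/p$. Create a point $L(\be_u-\be_v)$ for each edge $uv$, oriented arbitrarily, and $p-\deg u$ points $L\be_u$ for each vertex $u$. There are $n\le p^2$ points, and each feature is nonzero at exactly $p$ of them.

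Fix $\bw$ and a point. Put $a=w_u$ and $b=w_v$, with $b=0$ for a point of the second kind, and put $c=1-a-b$. With $y_\pm=(L\pm1)^2$, the squared distances to the two anchors form the vector
\[
\by=a(y_-,y_+)+b(y_+,y_-)+c(1,1).
\]
Let $\nu=M_s(y_-,y_+)$. Comparison with the geometric mean gives $\nu\le L^2-1$. By superadditivity and symmetry,
\[
M_s(\by)\ge|a-b|\nu+2\min\{a,b\}(L^2+1)+c\ge(a+b)\nu+c+4\min\{a,b\}.
\]
If $\min\{a,b\}=0$, monotonicity also gives
\[
M_s(\by)\le(a+b+c/y_-)\nu\le(a+b)\nu+c+\frac{2}{L-1}.
\]
The terms $(a+b)\nu+c$ sum over all points to $B=p\nu+n-p$, whatever $\bw$ is. Uniform weights on a largest independent set thus give $G^*\le B+\lambda\log(p/\alpha)+\lambda$.

Conversely, given $\bw$, mark an endpoint of least weight in each edge. The marked vertices have total weight $t\le\sum_{uv}\min\{w_u,w_v\}$, where the sum is over edges. The unmarked vertices form an independent set, so the entropy of $\bw$ is at most $\log2+\log\alpha+t\log p$. Since $\lambda\log p\le4$,
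\[
G(\bw)\ge B+4t+\lambda\big(\log(p/\alpha)-\log2-t\log p\big)\ge B+\lambda\log(p/\alpha)-\lambda .
\]
As $G^*$ is polynomially bounded in $p$, Lemma \ref{anchor} with a polynomial $W$ gives $|F_s^*-G^*|\le\lambda$. On the enlarged dataset,
\[
\big|\min f_s-B+\lambda\log\alpha\big|\le2\lambda .
\]
A solution with additive error $(1-\epsilon)\lambda\log p$ would confine $\log\alpha$ to a computable interval of length $(1-\epsilon)\log p+O(1)$. This approximates $\alpha$ within a factor $O(p^{1-\epsilon})$, which is NP-hard.
\end{proof}

\section{Discussion}\label{discussion}
Power means were introduced to make the $k$-means landscape easier to search. When feature weights are learned as well, and assuming SSEH and $\mathrm{P}\ne\mathrm{NP}$, the best worst-case ratio for a smoothed objective is obtained by ignoring the smoothing and solving the unsmoothed problem. Under these assumptions, a polynomial-time $(1+\epsilon)$-approximation of $F_s^*$ exists when $|s|>\log k/\log(1+\epsilon)$ and does not exist when $|s|<\log k/\log(1+\epsilon)$. The lower bound covers every polynomial-time method, so better seeding or a different majorizer cannot avoid it.

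These are worst-case results, in which $p$ grows and $\lambda$ is part of the input. They do not conflict with the consistency theorem or the experiments of \citet{chakraborty2020}. Theorem \ref{main} concerns the surfaces $F_s$ at finite $s$, whose minimizers appear in that consistency theorem. It does not bound the value of $F_{-\infty}$ at the end of an annealing run.

Two questions remain open. The first is whether the threshold $k^{1/|s|}$ follows from $\mathrm{P}\ne\mathrm{NP}$ alone; it would suffice to prove Theorem \ref{sampler} without SSEH. The second is whether $F_{-\infty}^*$ can be approximated within a constant factor when $k$ is part of the input, as the $k$-means objective can.

\end{document}
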